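# Path length and winding of the power-like iteration by polar decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract** The nonlinear power-like iteration of Dong, Jiang and Chu updates two orthonormal frames by polar decomposition. The frames form a cross-section of a sequence of orbits under the orthogonal group. This paper asks how far the cross-section travels, and whether it must stay put when the orbits do. Let the frames be of size $p\times q$, let $d=q(p-q)$, and assume that the data matrix is positive definite. If the data matrix is a Kronecker product, so that the scheme is subspace iteration, then each frame travels at most $\pi d/2$, whatever the spectrum and the starting value. This constant is best possible, and the distance travelled is also controlled by the net displacement of the orbit. For general data the behavior is different. When $3\le q\le p/2$ and $d$ is large, there are data matrices arbitrarily close to the identity for which the orbits stay in a ball of radius $2^{-\Omega(d)}$ while the frames make $2^{\Omega(d)}$ full turns. An upper bound linear in the condition number shows that, for these sizes and a fixed bound greater than one on the condition number, the worst path length is $2^{\Theta(d)}$.

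## 1 Introduction

For $1\le q<p$, write $\mathcal S(p,q)$ for the set of real $p\times q$ matrices with orthonormal columns, which we call frames. For $Z$ of full column rank, put $\operatorname{pol}(Z):=Z(Z^\top Z)^{-1/2}$. Let $W\in\mathbb R^{p_1p_2\times p_1p_2}$ be symmetric and positive definite, with blocks $W_{jk}\in\mathbb R^{p_1\times p_1}$, and define

$$\mathcal A(Y):=\sum_{j,k}y_{jk}W_{jk},\qquad \mathcal B(X):=[\langle X,W_{jk}\rangle].$$

Dong, Jiang and Chu [3] study the iteration

$$\begin{cases}Q_{1,[s+1]}=\operatorname{pol}\big(\mathcal A(Y_s)\,Q_{1,[s]}\big),\\[2pt] Q_{2,[s+1]}=\operatorname{pol}\big(\mathcal B(X_{s+1})\,Q_{2,[s]}\big),\end{cases}\tag{1}$$

where $Q_{i,[s]}\in\mathcal S(p_i,q_i)$, $X_s:=Q_{1,[s]}Q_{1,[s]}^\top$ and $Y_s:=Q_{2,[s]}Q_{2,[s]}^\top$. With $W=\Omega^\top\Omega$, it is an ascent method for $\|\Omega(Q_2\otimes Q_1)\|_F^2$. This objective arises when two factors of a Tucker approximation are improved together.

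The objective depends only on the orbits $Q_i\,\mathcal O(q_i)$, that is, on the column spaces. The scheme nevertheless selects one frame from each orbit. In [3] these frames are called a cross-section, and their convergence is inferred from that of the orbits. No estimate is given there for the motion along the orbits. We therefore ask how large the lengths

$$L_i:=\sum_{s\ge0}\|Q_{i,[s+1]}-Q_{i,[s]}\|_F,\qquad i=1,2,$$

can be, and whether the orbits control the cross-section.

The answer depends on the coupling. If $W$ is a Kronecker product, then $L_i\le\frac\pi2q_i(p_i-q_i)$, the constant is sharp, and the orbits do control the frames (Theorem 1). For any positive definite $W$, the lengths are at most the condition number times a single exponential in the number of unknowns (Theorem 2). For two large frames of the same size $p\times q$ with $3\le q\le p/2$, this exponential order is attained, and it is attained while the orbits hardly move (Theorem 3).

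Polar steps for the Tucker problem go back to Kroonenberg and de Leeuw [10], and a recent convergence analysis is in [12]. Li and Zhang [11] obtain convergence of the frames for a general class of polar schemes from the Łojasiewicz inequality, whose constants depend on the data and on the limit point. Path length has been studied mainly for gradient methods in Euclidean space. Gupta, Balakrishnan and Ramdas [6] determine its order for convex quadratics, and D'Acunto and Kurdyka [2] give a single exponential bound for gradient flows of polynomials. Theorem 2 adapts the talweg argument of [2], whose use for discrete methods is known from [1, 8]. We know of no earlier counterpart of Theorem 1 or Theorem 3. Borrowed ingredients are credited where they enter.

## 2 Basics

Throughout, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ denote the Frobenius, spectral and nuclear norms, and $\kappa(\cdot)$ denotes the spectral condition number.

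### 2.1 Projector formulation

We identify an orbit with its projector $QQ^\top$. These projectors form a manifold $\mathcal G(p,q)$ of dimension $d=q(p-q)$. The objective becomes

$$f(X,Y):=\langle W,Y\otimes X\rangle=\langle\mathcal A(Y),X\rangle=\langle\mathcal B(X),Y\rangle .$$

If $\alpha I\preceq W\preceq\beta I$, then for a projector $Y$ of rank $q_2$ and any symmetric $Z$,

$$\alpha q_2I\preceq\mathcal A(Y)\preceq\beta q_2I,\qquad \|\mathcal A(Z)\|\le\beta\sqrt{p_1p_2}\,\|Z\|.\tag{2}$$

The same holds for $\mathcal B$, with $q_1$ in place of $q_2$. In particular, (1) is well defined.

We use some standard geometry [4]. Let $\theta_i=\theta_i(Q,\tilde Q)$ be the principal angles between two column spaces. These spaces are joined by a geodesic of length $(\sum\theta_i^2)^{1/2}$, spanned by orthonormal vectors $u_i\cos t\theta_i+v_i\sin t\theta_i$, $0\le t\le1$. Moreover,

$$\tfrac12\|QQ^\top-\tilde Q\tilde Q^\top\|^2=\sum\sin^2\theta_i\le\sum4\sin^2\tfrac{\theta_i}2\le\|Q-\tilde Q\|^2.\tag{3}$$

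For a curve of frames, $V:=(I-QQ^\top)\dot Q$ is the velocity of the orbit. A *horizontal lift* of a curve $\gamma$ in $\mathcal G(p,q)$ is a curve of frames $\hat\gamma$ with $\hat\gamma\hat\gamma^\top=\gamma$ and $\hat\gamma^\top\hat\gamma'=0$. It solves the linear equation $\hat\gamma'=\gamma'\hat\gamma$.

### 2.2 One polar step

The first two parts of the next lemma are essentially contained in the proof of [3, Lemma 7].

**Lemma 1** *Let $A\succ0$ and $Q\in\mathcal S(p,q)$. Let $AQ=Q_+P$ be the polar decomposition, and put $H=Q^\top AQ$ and $\Delta=Q_+-Q$. Then*

(a) $0\prec H\preceq P$, $\;Q^\top Q_+=HP^{-1}$, *and* $\|\Delta\|^2=2\operatorname{tr}((P-H)P^{-1})$;

(b) $\langle A,Q_+Q_+^\top-QQ^\top\rangle\ge\lambda_{\min}(A)\|\Delta\|^2$;

(c) $\|(I-QQ^\top)AQ\|\le\lambda_{\max}(A)\|\Delta\|$;

(d) $\|Q^\top Q_+-I\|\le\frac12\kappa(A)\|\Delta\|^2$.

*Proof* The spectrum of $P$ lies in $[\lambda_{\min}(A),\lambda_{\max}(A)]$. With $R=(I-QQ^\top)AQ$ we have $P^2=H^2+R^\top R$. Monotonicity of the square root gives $H\preceq P$, and the identities in (a) are immediate. The left side of (b) equals $\langle A\Delta,\Delta\rangle+2\operatorname{tr}(P-H)$. Part (c) follows from $R=(I-QQ^\top)\Delta P$. Finally,
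$$\|(P-H)P^{-1}\|\le\operatorname{tr}(P-H)/\lambda_{\min}(A)\le\kappa(A)\operatorname{tr}((P-H)P^{-1}),$$
which is (d). $\square$

## 3 Stationary operators

If $W=B\otimes A$ with $A,B\succ0$, then $\mathcal A(Y)=\langle B,Y\rangle A$ and $\mathcal B(X)=\langle A,X\rangle B$. Positive scalars do not affect $\operatorname{pol}$. So (1) splits into two subspace iterations, which is the setting of [3, Example 2]. We study one of them and choose coordinates in which $A=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p>0$.

### 3.1 A potential on the orbits

The objective cannot pay for the length uniformly in $A$, because a long move between nearly equal eigenvalues gains almost nothing. We need a potential that ignores the eigenvalues. Let $\Pi_k$ project onto the first $k$ coordinates, and define

$$M_k:=Q^\top\Pi_kQ,\qquad \Phi_k(Q):=\operatorname{tr}\arcsin M_k^{1/2},\qquad\Phi:=\sum_{k=1}^{p-1}\Phi_k .$$

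The function $\Phi$ is continuous and constant on orbits. The eigenvalues of the $M_k$ are the Gelfand–Tsetlin coordinates of $QQ^\top$ [5]. It is classical that subspace iteration reduces the angles to a dominant eigenspace [13]. The point here is to sum the angles over the whole flag of such spaces.

**Lemma 2** *For any two frames,*
$$|\Phi(Q)-\Phi(\tilde Q)|\le\min\Big\{\frac\pi2d,\ (p-1)\sum_i\theta_i(Q,\tilde Q)\Big\}.$$

*Proof* The matrix $M_k$ has at most $\min(k,q)$ nonzero eigenvalues, and at least $\max(0,k+q-p)$ of them equal one. The differences of these two counts sum to $d$ over $k$. This proves the first bound.

The second bound is of the type found in [9], and we derive it from a formula needed below. Consider a smooth curve $Q(t)$ on an interval where the eigenvalues $0$ and $1$ of $M_k$ have constant multiplicities. Let $x_i$ be the eigenvalues in $(0,1)$, with orthonormal eigenvectors $w_i$. The part of $\dot Q$ tangent to the orbit adds a commutator with $M_k$ to $\dot M_k$, and so does not change $w_i^\top\dot M_kw_i$. Hence

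$$\dot\Phi_k=\sum_i\frac{w_i^\top Q^\top\Pi_kVw_i}{\sqrt{x_i(1-x_i)}}.\tag{4}$$

The vectors $(I-QQ^\top)\Pi_kQw_i/\sqrt{x_i(1-x_i)}$ are orthonormal, so $|\dot\Phi_k|\le\|V\|_*$. Along the geodesic we have $\|V\|_*=\sum\theta_i$. By analyticity, the multiplicities are constant there off a finite set. Integration completes the proof. $\square$

**Lemma 3** *Let $D(t)$ be a smooth family of positive diagonal matrices such that $\dot DD^{-1}=\operatorname{diag}(l_1,\dots,l_p)$ with $l_1\ge\dots\ge l_p$. Let $Q(t)$ be a smooth frame for $D(t)U$, where $U$ is a fixed subspace. Then $\dot\Phi\ge\|V\|$.*

*Proof* The multiplicities of $1$ and $0$ in $M_k$ are the dimensions of the intersections of $D(t)U$ with the range and the kernel of $\Pi_k$. They are constant, so (4) applies. We have $V=\sum_{j<p}a_jV_j$, where $a_j=l_j-l_{j+1}\ge0$ and $V_j=(I-QQ^\top)\Pi_jQ$. If $M_kw=xw$ and $\|w\|=1$, then

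$$w^\top Q^\top\Pi_kV_jw=w^\top(M_{\min(j,k)}-M_kM_j)w=\begin{cases}(1-x)\,w^\top M_jw,&j\le k,\\ x\,(1-w^\top M_jw),&j\ge k.\end{cases}$$

All these numbers are nonnegative. Keeping only $j=k$ in (4) gives
$$\dot\Phi_k\ge a_k\sum_i\sqrt{x_i(1-x_i)}\ge a_k\|V_k\|.$$
Now sum over $k$. $\square$

### 3.2 Control of the cross-section

Lemma 3 concerns only the orbits. A polar step also turns the frame within its orbit, and it can be longer than the geodesic between the two orbits (Example 3). The next lemma shows that the path obtained by shifting $A$ is always long enough.

**Lemma 4** *Let $A\succ0$, $Q_0\in\mathcal S(p,q)$ and $Q(\mu)=\operatorname{pol}((A+\mu I)Q_0)$. Then*
$$\|\operatorname{pol}(AQ_0)-Q_0\|\le\int_0^\infty\|V(\mu)\|\,d\mu .$$

*Proof* We may assume that the range of $Q_0$ is not invariant under $A$, since otherwise $Q(\mu)\equiv Q_0$. Then $\delta(\mu):=\|Q(\mu)-Q_0\|$ is positive and tends to zero as $\mu\to\infty$. It suffices to prove $-\dot\delta\le\|V\|$.

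Write $(A+\mu I)Q_0=QP$ and $H=Q_0^\top(A+\mu I)Q_0$. Put
$$C=P^{-1},\qquad K=CHC,\qquad G=C-K.$$
By Lemma 1(a), $0\preceq G\preceq C$. At a given $\mu$, choose a basis in which $C=\operatorname{diag}(c_i)$.

We have $\dot H=I$ and $P\dot P+\dot PP=2H$, so $\dot P_{ij}=2K_{ij}/(c_i+c_j)$. Also $V=(I-QQ^\top)Q_0C$ and $\delta^2=2q-2\operatorname{tr}(HC)$. Consequently,

$$\begin{aligned}\delta^2&=2\operatorname{tr}(GC^{-1}),\\ \|V\|^2&=\operatorname{tr}(C^2-K^2)=2\operatorname{tr}(CG)-\operatorname{tr}G^2,\\ -\delta\dot\delta&=\operatorname{tr}C-\operatorname{tr}(K\dot P)=2\operatorname{tr}G-\sum_{i,j}\frac{2g_{ij}^2}{c_i+c_j}.\end{aligned}$$

For every $\sigma>0$ it follows that

$$\frac{\sigma\delta^2}2+\frac{\|V\|^2}{2\sigma}+\delta\dot\delta=\sum_ig_{ii}\frac{(c_i-\sigma)^2}{\sigma c_i}+\sum_{i,j}g_{ij}^2\Big(\frac2{c_i+c_j}-\frac1{2\sigma}\Big).\tag{5}$$

From $0\preceq G\preceq C$ we get $GC^{-1}G\preceq G$, and hence $g_{ii}\ge\sum_jg_{ij}^2/c_j$. Insert this into (5) and symmetrize in $i$ and $j$. With $a=c_i/\sigma$ and $b=c_j/\sigma$, the coefficient of $g_{ij}^2$ becomes $(2\sigma ab)^{-1}$ times

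$$(a-1)^2+(b-1)^2+\frac{4ab}{a+b}-ab .$$

For fixed $u=a+b$, this expression is affine in $ab\in[0,u^2/4]$. Its values at the endpoints are $(u-1)^2+1$ and $(u/2-1)^2+1$, both positive. Thus (5) is nonnegative. Taking the infimum over $\sigma$ gives $-\delta\dot\delta\le\delta\|V\|$. $\square$

### 3.3 Total length

**Theorem 1** *Let $A\succ0$ and $Q_{[s+1]}=\operatorname{pol}(AQ_{[s]})$, with $Q_{[0]}\in\mathcal S(p,q)$ arbitrary. For all $r<t$,*

$$\sum_{s=r}^{t-1}\|Q_{[s+1]}-Q_{[s]}\|\le\min\Big\{\frac\pi2\,q(p-q),\ (p-1)\sum_i\theta_i(Q_{[r]},Q_{[t]})\Big\}.\tag{6}$$

*For every $p$ and $q$, the supremum of the total length over all $A$ and $Q_{[0]}$ equals $\frac\pi2q(p-q)$.*

*Proof* Traverse the path of Lemma 4 in the direction of decreasing $\mu$. Then $l_j=-1/(\lambda_j+\mu)$ is nonincreasing in $j$, so Lemmas 3 and 4 give

$$\|Q_{[s+1]}-Q_{[s]}\|\le\Phi(Q_{[s+1]})-\Phi(Q_{[s]}).\tag{7}$$

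Summation and Lemma 2 yield (6).

For sharpness, put $m=p-q$ and $\Gamma=\operatorname{diag}(1,\dots,p)$. Given $R>0$, let $U$ be spanned by $u_1,\dots,u_q$, where

$$(u_i)_j=\exp\big(R\,(i(m+1)j-j^2/2)\big)\quad\text{for }i\le j\le i+m,$$

and the other entries are zero. Fix an integer $t\in[0,d]$. As $R\to\infty$, the direction of $e^{-Rt\Gamma}u_i$ tends to the coordinate axis with index
$$j_i(t)=i+\min\{m,\max\{0,im-t\}\}.$$
These indices increase strictly with $i$. Exactly one of them drops by one when $t$ increases by one. Hence the geodesic distance between $e^{-Rt\Gamma}U$ and $e^{-R(t+1)\Gamma}U$ tends to $\pi/2$, for each $t=0,\dots,d-1$.

Now fix $R$, start from a frame for $U$, and take $A=e^{-R\Gamma/k}$ with $k$ a large integer. The orbits pass through all $d+1$ of these subspaces. As $k\to\infty$ the steps tend to zero uniformly, so by (3) each step is at least $1-o(1)$ times the geodesic distance that it covers. Let $k\to\infty$ and then $R\to\infty$. $\square$

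No eigenvalue gap is needed in Theorem 1. Because (7) holds step by step, (6) also allows $A$ to vary with $s$, provided that the matrices share an orthonormal eigenbasis in which their eigenvalues are nonincreasing.

## 4 Coupled operators

For general $W$, the eigenvectors of $\mathcal A(Y_s)$ move with the iterates, so no fixed flag is available. We first bound the length by an algebraic argument, and then show that the order of this bound is correct.

### 4.1 Upper bound

Put $n=p_1q_1+p_2q_2$, and regard $f$ as a quartic polynomial on $\mathcal M=\mathcal S(p_1,q_1)\times\mathcal S(p_2,q_2)\subset\mathbb R^n$. Its gradient on $\mathcal M$ is

$$\operatorname{grad}f=\big(2(I-X)\mathcal A(Y)Q_1,\ 2(I-Y)\mathcal B(X)Q_2\big).$$

On $\mathcal M$, the function $\|\operatorname{grad}f\|^2$ agrees with the polynomial

$$h=4\big(\|\mathcal AQ_1\|^2-\|Q_1^\top\mathcal AQ_1\|^2+\|\mathcal BQ_2\|^2-\|Q_2^\top\mathcal BQ_2\|^2\big)$$

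of degree at most eight. For $c\in f(\mathcal M)$, let $\mathfrak m(c)$ be the minimum of $\|\operatorname{grad}f\|$ on the level set $f=c$. The following estimate is a version for $\mathcal M$ of the talweg bound in [2].

**Lemma 5** $\displaystyle\int_{f(\mathcal M)}\frac{dc}{\mathfrak m(c)}\le2n\,10^n$.

*Proof* The manifold $\mathcal M$ is cut out by $r\le n/2$ quadrics $\phi_1,\dots,\phi_r$ with independent gradients. Let $v\in\mathbb R^n$ be a regular value of the map

$$\mathcal M\times\mathbb R^{r+1}\ni(z,\zeta)\mapsto\zeta_0\nabla f+\sum_{k=1}^r\zeta_k\nabla\phi_k-\nabla h .$$

Its preimage $\Sigma$ is a smooth curve, defined by $n$ equations of degree at most seven and $r$ of degree two. For almost every $t$, the points of $\Sigma$ with $z_j=t$ are nonsingular solutions of a square system. By Bézout's theorem there are at most $7^n2^r\le10^n$ of them. Since $|z_j|\le1$, we obtain $\int_\Sigma|dz_j|\le2\cdot10^n$, and hence $\int_\Sigma\|dz\|\le2n10^n$.

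Let $c$ be a regular value of $f$ on $\mathcal M$. A minimizer of $h+\langle v,z\rangle$ on the level set $f=c$, together with its Lagrange multipliers, lies on $\Sigma$. At that point $0<h\le\mathfrak m(c)^2+\epsilon$, where $\epsilon=2\|v\|\sqrt{q_1+q_2}$. Since $|df|\le\sqrt h\,\|dz\|$, the area formula gives

$$\int\frac{dc}{\sqrt{\mathfrak m(c)^2+\epsilon}}\le\int_{\Sigma\cap\{h>0\}}\frac{|df|}{\sqrt h}\le2n10^n .$$

By Sard's theorem we may let $v\to0$, and Fatou's lemma finishes the proof. $\square$

**Theorem 2** *Let $W\succ0$ and $p=\max(p_1,p_2)$. From any starting value, the iteration (1) satisfies*
$$L_1+L_2\le24\,\kappa(W)\,p\,n\,10^n ,$$
*and it converges to a critical point of $f$.*

*Proof* Let $\alpha$ and $\beta$ be the extreme eigenvalues of $W$. Put $f_s=f(X_s,Y_s)$, and let $\ell_s$ be the sum of the lengths of the two steps at stage $s$. By (2) and Lemma 1(b),
$$f_{s+1}-f_s\ge\alpha\ell_s^2/2 .$$

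In terms of commutators,
$$\|\operatorname{grad}f\|^2=2\|[\mathcal A(Y),X]\|^2+2\|[\mathcal B(X),Y]\|^2 .$$
By Lemma 1(c), both $[\mathcal A(Y_s),X_s]$ and $[\mathcal B(X_{s+1}),Y_s]$ have norm at most $\sqrt2\beta p\,\ell_s$. For $S\succeq0$ we have $\|[S,Z]\|\le\|S\|_2\|Z\|$. So, by (2), each commutator changes by at most $\beta p(\|X-X'\|+\|Y-Y'\|)$ between two points $(X,Y)$ and $(X',Y')$.

Join $X_s$ to $X_{s+1}$ and $Y_s$ to $Y_{s+1}$ by geodesics. By (3), both commutators have norm at most $2\sqrt2\beta p\,\ell_s$ along this path. Therefore $\|\operatorname{grad}f\|\le6\beta p\,\ell_s$ on it. The path meets every level between $f_s$ and $f_{s+1}$, and hence

$$\int_{f_s}^{f_{s+1}}\frac{dc}{\mathfrak m(c)}\ge\frac{\ell_s}{12\,\kappa(W)\,p}.$$

Sum over $s$ and apply Lemma 5. Finite length implies convergence, and the gradient estimate shows that the limit is critical. $\square$

### 4.2 Tracing a prescribed curve

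From now on, both frames lie in $\mathcal S(p,q)$, and we write $\mathcal G=\mathcal G(p,q)$. We show that the iteration can be made to follow a transversal linear section of $\mathcal G$, with the frames following a horizontal lift.

**Lemma 6** *Let $\Lambda$ and $\tau$ be affine maps from the symmetric $p\times p$ matrices to $\mathbb R^{d-1}$ and $\mathbb R$, respectively. Let $T>0$, and let $\gamma$ be a smooth curve in $\mathcal G$, defined on a neighborhood of $[0,2T]$, with $\Lambda(\gamma(t))=0$ and $\tau(\gamma(t))=t$. Suppose that $(\Lambda,\tau)|_{\mathcal G}$ has an invertible differential along $\gamma$. Let $\hat\gamma$ be a horizontal lift.*

*Then, for small $\nu>0$, there is a symmetric matrix $W=I+O(\nu)$ with the following property. The iteration (1) started at $(\hat\gamma(0),\hat\gamma(0))$ satisfies, with $t_s:=\tau(X_s)$,*

$$\lim_{s\to\infty}t_s=T,\qquad |t_{s+1}-t_s|+\operatorname{dist}(t_s,[0,2T])+\|Q_{i,[s]}-\hat\gamma(t_s)\|=O(\sqrt\nu),$$

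*uniformly in $s$ and for $i=1,2$.*

*Proof* Scale $\Lambda$ so that its linear part has norm at most $1/\sqrt2$. Define

$$F_0=\langle X,Y\rangle-q-\langle\Lambda(X),\Lambda(Y)\rangle,\qquad F_1=-(\tau(X)-T)(\tau(Y)-T).$$

On $\mathcal G\times\mathcal G$ we have

$$F_0\le-\tfrac14\|X-Y\|^2-\tfrac12\|\Lambda(X)\|^2-\tfrac12\|\Lambda(Y)\|^2.\tag{8}$$

Both functions are affine in each argument, and $\operatorname{tr}X=\operatorname{tr}Y=q$. Hence $F_k=\langle W_k,Y\otimes X\rangle$ on $\mathcal G\times\mathcal G$ for some symmetric matrices $W_0$ and $W_1$. Take
$$W=I+\nu W_0+\nu^2W_1,\qquad\text{so that}\qquad f=q^2+\nu(F_0+\nu F_1).$$
For small $\nu$ we have $\kappa(W)\le2$, and every step has length $O(\nu)$. By Theorem 2, $L_1+L_2$ is bounded independently of $\nu$.

First, we confine the iterates. For some $a>0$, the map $(\Lambda,\tau)$ is a diffeomorphism from a neighborhood $\mathcal U$ of $\gamma([0,2T])$ onto $\{\|u\|<a\}\times(-a,2T+a)$. Since $f$ increases, $F_0+\nu F_1\ge-\nu T^2$ at every $(X_s,Y_s)$. Thus $F_0\ge-O(\nu)$ and $F_1\ge-T^2$ there. By (8),

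$$\|X_s-Y_s\|+\|\Lambda(X_s)\|+\|\Lambda(Y_s)\|=O(\sqrt\nu),\qquad (t_s-T)^2\le T^2+O(\sqrt\nu).$$

So if $X_s\in\mathcal U$, then $X_s$ lies in a fixed compact subset of $\mathcal U$, and a step of length $O(\nu)$ cannot leave $\mathcal U$. By induction, $X_s$ and $Y_s$ lie within $O(\sqrt\nu)$ of $\gamma(t_s)$ for all $s$.

Next, we identify the limit, which is a critical point of $F_0+\nu F_1$. Use the coordinates
$$\bar t=\tfrac12(\tau(X)+\tau(Y)),\qquad w=(\Lambda(X),\Lambda(Y),\tau(X)-\tau(Y)).$$
The function $F_0$ vanishes at $w=0$, and (8) gives $F_0\le-c\|w\|^2$ for some $c>0$. Therefore, for small $w$,
$$\langle w,\nabla_wF_0\rangle=2F_0+O(\|w\|^3)\le-c\|w\|^2 .$$
On the other hand, $F_1=-(\bar t-T)^2+\frac14(\tau(X)-\tau(Y))^2$, so $\langle w,\nabla_wF_1\rangle\le\frac12\|w\|^2$. For small $\nu$, criticality forces $w=0$. The derivative in $\bar t$ then forces $\bar t=T$.

Finally, we compare the frames. Near $\gamma$, define the frame $S(X):=\operatorname{pol}(X\hat\gamma(\tau(X)))$ for $X$. Then $S(\gamma(t))=\hat\gamma(t)$. We claim that the skew-symmetric one-form $S^\top dS$ vanishes at the points of $\gamma$. In the direction of $\gamma$, this is horizontality. In the directions with $\tau=t$ fixed, it holds because $\hat\gamma(t)^\top S(X)=(\hat\gamma(t)^\top X\hat\gamma(t))^{1/2}$ is symmetric.

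Write $Q_{1,[s]}=S(X_s)R_s$ with $R_s\in\mathcal O(q)$ and $R_0=I$, and let $\Delta_s=Q_{1,[s+1]}-Q_{1,[s]}$. By the claim and Taylor's formula,
$$S(X_s)^\top S(X_{s+1})=I+O(\sqrt\nu\,\|\Delta_s\|).$$
By Lemma 1(d), $Q_{1,[s]}^\top Q_{1,[s+1]}=I+O(\nu\|\Delta_s\|)$. Together these give $\|R_{s+1}-R_s\|=O(\sqrt\nu\,\|\Delta_s\|)$. Since $L_1$ is bounded, $R_s=I+O(\sqrt\nu)$ for all $s$. The same argument applies to the second frame. $\square$

### 4.3 Winding of the cross-section

It remains to find a linear section of $\mathcal G$ that winds many times. Repeated squaring is a familiar source of long valleys, as in Nesterov's Chebyshev–Rosenbrock function [7]. The difficulty is to fit a number of squarings proportional to $d$ into one projector. The quadratic terms of a projector are the entries of a matrix product. We separate them by Strassen's degeneration of matrix multiplication into independent scalar products [14], which is spelled out in the proof.

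Let $E=[e_1,\dots,e_q]$, and let $\mathsf R(\omega)\in\mathcal O(q)$ rotate the last two coordinates through the angle $\omega$.

**Theorem 3** *Let $3\le q\le p/2$, and suppose that $N:=\lfloor q(p-q)/30\rfloor\ge1$. Given $\epsilon>0$ and $0<\omega_*\le2^{N/4-7}$, there are a matrix $W\succ0$ with $\|W-I\|_2\le\epsilon$, a starting value for (1), and real numbers $\omega_s$ such that*

$$\omega_0=0,\qquad|\omega_{s+1}-\omega_s|\le\epsilon,\qquad\lim_{s\to\infty}\omega_s=\omega_*,$$

*and*

$$\|Q_{i,[s]}-E\,\mathsf R(\omega_s)\|\le2^{-N/8}\qquad\text{for all }s\text{ and }i=1,2.$$

Thus the orbits never leave a ball of radius $O(2^{-N/8})$, while the frames turn through the prescribed angle $\omega_*$.

*Proof* Put $m=p-q$ and $\psi(x)=\frac12(1-\sqrt{1-4x})=x+O(x^2)$. Since $\psi-\psi^2=x$, the formula

$$X(Z)=\begin{bmatrix}I-\psi(Z^\top Z)&Z^\top\\Z&\psi(ZZ^\top)\end{bmatrix},\qquad Z\in\mathbb R^{m\times q},\quad\|Z\|_2<\tfrac12,$$

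defines a chart of $\mathcal G$. Its coordinates are linear functions of $X$.

*Independent products.* Let $r_1=\lfloor m/3\rfloor$ and $r_2=\lceil q/3\rceil$. Then
$$2r_1+r_2\le m,\qquad r_2\le q-2,\qquad r_1r_2\ge d/15\ge2N.$$
Assign to each $\ell=1,\dots,2N$ its own pair $(i,k)$ with $1\le i\le r_1$ and $1\le k\le r_2$, and put $j=i+k$. Let the integer $g$ bound all the numbers $|i^2+2ik|$, $|k^2-2jk|$ and $|2ij-j^2|$. For a parameter $\xi>0$, define linear functions $a_\ell,b_\ell,c_\ell$ of $X$ by

$$Z_{i,k}=\xi^{3g+i^2+2ik}a_\ell,\qquad Z_{r_1+j-1,\,k}=\xi^{3g+k^2-2jk}b_\ell,\qquad X_{q+i,\,q+r_1+j-1}=\xi^{6g+2ij-j^2}c_\ell .$$

The $4N$ entries of $Z$ used here are distinct. They avoid the last row and the last two columns. Put $y_1=Z_{m,q-1}$ and $y_2=Z_{m,q}$, and call the remaining entries of $Z$ idle.

Suppose that the idle entries vanish. Then $Z$ is block diagonal, so $c_\ell$ does not depend on $y$. Consider the identity

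$$(i^2+2ik')+(k'^2-2jk')-(2ij-j^2)=(i+k'-j)^2 .$$

It shows that column $k'$ of $Z$ contributes to $c_\ell$, through $ZZ^\top$, with the factor $\xi^{(k'-k)^2}$. The higher terms of $\psi$ contribute with a factor of at most $\xi^{8g-7g}$. Hence, for $(a,b)$ in any bounded set, $c_\ell$ is analytic in $(a,b,\xi)$ near $\xi=0$, and

$$c_\ell=a_\ell b_\ell\quad\text{at }\xi=0.\tag{9}$$

*The linear section.* Put $\tau=b_2$ and $\rho=2^{-N/8}/4$. Write $u_0=1$, $v_0=\tau$, and $u_r=c_{2r-1}$, $v_r=c_{2r}$ for $1\le r\le N$. We require the idle entries to vanish, and we impose

$$a_{2r-1}=u_{r-1}+v_{r-1},\quad b_{2r-1}=u_{r-1}-v_{r-1},\quad a_{2r}=2u_{r-1},\quad b_{2r}=v_{r-1}\tag{10}$$

for $1\le r\le N$, together with $(y_1,y_2)=\rho(u_N,v_N)$. The equation $b_2=v_0$ is an identity. The others are $d-1$ affine equations in $X$, which we write as $\Lambda(X)=0$.

Fix $\tau=t$. By (9), at $\xi=0$ the system (10) in the unknowns $(a,b)$ is triangular with unit diagonal. Its solution satisfies
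$$u_r+\mathrm iv_r=(1+\mathrm it)^{2^r}.$$
For $0\le t\le2^{-N/2}$ we have $1\le|1+\mathrm it|^{2^N}\le\sqrt e$, and $\rho\sqrt e<\frac12$. By the implicit function theorem and compactness, for small $\xi>0$ there is a smooth solution curve $\gamma(t)$ in the chart, defined on a neighborhood of $[0,2^{-N/2}]$.

Order the coordinates as idle entries, then $(a,b)$, then $y$. Along $\gamma$, the differential of $(\Lambda,\tau)$ is block triangular with invertible diagonal blocks. So Lemma 6 applies to $\gamma$. Moreover, as $\xi\to0$, the curve $\gamma$ converges in $C^1$ to the curve $\gamma_0$ whose only nonzero coordinates are given by
$$y_1+\mathrm iy_2=\rho(1+\mathrm it)^{2^N}.$$

*The horizontal lift.* Write $y_1+\mathrm iy_2=\frac12\sin(2\vartheta)e^{\mathrm i\varphi}$, with $0<\vartheta<\pi/4$ and $\varphi=2^N\arctan t$. On $[0,2^{-N/2}]$,

$$\rho\le\vartheta\le\tfrac\pi2\sqrt e\,\rho\le0.65\cdot2^{-N/8}.$$

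A frame for $\gamma_0$ is $F=[e_1,\dots,e_{q-2},f_1,f_2]$, where

$$f_1=\cos\vartheta\,(\cos\varphi\,e_{q-1}+\sin\varphi\,e_q)+\sin\vartheta\,e_p,\qquad f_2=-\sin\varphi\,e_{q-1}+\cos\varphi\,e_q .$$

We have $\|F-E\mathsf R(\varphi)\|\le\vartheta$ and $f_2^\top\dot f_1=\dot\varphi\cos\vartheta$. Therefore $\hat\gamma_0=F\,\mathsf R(-\int_0^t\cos\vartheta\,d\varphi)$ is a horizontal lift, and

$$\|\hat\gamma_0(t)-E\mathsf R(\omega(t))\|\le0.65\cdot2^{-N/8},\qquad\omega(t):=\int_0^t(1-\cos\vartheta)\,d\varphi .\tag{11}$$

Since $1-\cos\vartheta\ge\rho^2/3$, and $\arctan t\ge0.9t$ on $[0,\frac12]$,

$$\omega(2^{-N/2-1})\ge\frac{2^{-N/4}}{48}\cdot0.45\cdot2^{N/2}\ge2^{N/4-7}.$$

So there is a $T\in(0,2^{-N/2-1}]$ with $\omega(T)=\omega_*$.

Now fix $\xi$ so small that $\gamma$ has a horizontal lift within $0.1\cdot2^{-N/8}$ of $\hat\gamma_0$. This is possible because lifts solve $\hat\gamma'=\gamma'\hat\gamma$. Apply Lemma 6 with $\nu$ sufficiently small, and put $\omega_s=\omega(t_s)$. The assertions follow from (11). $\square$

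**Corollary 1** *Fix $\kappa_0>1$. Let $\mathcal L(p,q)$ be the supremum of $L_1+L_2$ over all $W\succ0$ with $\kappa(W)\le\kappa_0$ and all starting values in $\mathcal S(p,q)\times\mathcal S(p,q)$. Then $\mathcal L(p,q)=2^{\Theta(d)}$ as $d=q(p-q)\to\infty$ with $3\le q\le p/2$.*

*Proof* Since $n=2pq\le4d$, Theorem 2 gives the upper bound. For the lower bound, apply Theorem 3 with $\omega_*=2^{N/4-7}$ and a sufficiently small $\epsilon\le1/10$. For each integer $k\ge0$ with $k\pi<\omega_*$, take the first $s$ with $\omega_s\ge k\pi$. Consecutive frames chosen in this way are at least $2\sqrt2-2-\sqrt2\,\epsilon>\frac12$ apart. Hence $L_i\ge\frac12(\omega_*/\pi-1)$. $\square$

Any finite number of iterates depends continuously on $W$ and on the starting value. Exponential length therefore occurs on an open set of data, and the genericity assumption of [3] does not exclude it.

## 5 Examples

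Three small examples illustrate Theorem 1 and the role of the polar decomposition in it.

**Example 1** For $q=1$, the scheme of Section 3 is the power method, and
$$\Phi(x)=\sum_{k<p}\arcsin\sqrt{x_1^2+\dots+x_k^2}.$$
The normalized iterates of any positive definite matrix travel at most $(p-1)\pi/2$. The nearly extremal trajectories pass close to the eigenvectors $e_p,e_{p-1},\dots,e_1$ in turn.

**Example 2** The second bound in (6) fails for normalization by the QR decomposition. Let $A=\operatorname{diag}(3,2,1)$ and $Q_{[0]}=\frac1{\sqrt2}[e_1+e_2,\ e_2-e_1]$. The orbit is stationary, and so are the polar iterates. The QR iterates, however, rotate to $[e_1,e_2]$.

**Example 3** Let $A=\operatorname{diag}(\epsilon^{-4},\epsilon^{-2},1)$, and let $Q$ consist of the normalized columns $(\epsilon,1,-\epsilon)^\top$ and $(0,\epsilon,1)^\top$. As $\epsilon\to0$, we have $Q\to[e_2,e_3]$. The directions of the columns of $AQ$ tend to $e_1$ and $e_2$, and the first column dominates in norm. Hence $\operatorname{pol}(AQ)\to[e_1,e_2]$. In the limit the step has length $2$, although the two orbits are only $\pi/2$ apart. So the geodesic distance cannot replace the integral in Lemma 4. The potential increases by $\pi$, in agreement with (7).

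## 6 Conclusion

For positive definite Kronecker data, a sum of principal angles pays for every polar step. This gives the sharp length $\frac\pi2q(p-q)$, and it ties the cross-section to its orbits. For coupled data and large frames with $3\le q\le p/2$, the iteration can carry out repeated squaring. The frames can then wind exponentially often inside an almost motionless subspace, and Theorem 2 shows that this exponential order is the worst possible when the condition number is bounded.

We have not determined the base of the exponential. The constants in Theorem 3 make it an asymptotic statement about the worst case, and it says nothing about typical data. We also do not know whether the factor $\kappa(W)$ in Theorem 2 can be removed.

## References

1. Bolte, J., Daniilidis, A., Ley, O., Mazet, L.: Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. Trans. Am. Math. Soc. **362**, 3319–3363 (2010)
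2. D'Acunto, D., Kurdyka, K.: Bounding the length of gradient trajectories. Ann. Polon. Math. **127** (2021)
3. Dong, B., Jiang, N., Chu, M.T.: Nonlinear power-like iteration by polar decomposition and its application to tensor approximation. Numer. Math. **144** (2020)
4. Edelman, A., Arias, T.A., Smith, S.T.: The geometry of algorithms with orthogonality constraints. SIAM J. Matrix Anal. Appl. **20**, 303–353 (1998)
5. Guillemin, V., Sternberg, S.: The Gelfand–Cetlin system and quantization of the complex flag manifolds. J. Funct. Anal. **52**, 106–128 (1983)
6. Gupta, C., Balakrishnan, S., Ramdas, A.: Path length bounds for gradient descent and flow. J. Mach. Learn. Res. **22**(68), 1–63 (2021)
7. Jarre, F.: On Nesterov's smooth Chebyshev–Rosenbrock function. Optim. Methods Softw. **28** (2013)
8. Josz, C.: Global convergence of the gradient method for functions definable in o-minimal structures. Math. Program. **202**, 355–383 (2023)
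9. Knyazev, A.V., Argentati, M.E.: Majorization for changes in angles between subspaces, Ritz values, and graph Laplacian spectra. SIAM J. Matrix Anal. Appl. **29**, 15–32 (2006)
10. Kroonenberg, P.M., de Leeuw, J.: Principal component analysis of three-mode data by means of alternating least squares algorithms. Psychometrika **45**, 69–97 (1980)
11. Li, J., Zhang, S.: Polar decomposition based algorithms on the product of Stiefel manifolds with applications in tensor approximation. arXiv:1912.10390
12. Li, R.-C., Wang, L., Yang, M.: Convergence analysis of two alternating iterative schemes for Tucker decomposition. arXiv:2605.17793 (2026)
13. Parlett, B.N.: The Symmetric Eigenvalue Problem. SIAM, Philadelphia (1998)
14. Strassen, V.: Relative bilinear complexity and matrix multiplication. J. Reine Angew. Math. **375/376**, 406–443 (1987)
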